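\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{Phase Balancing With Heterogeneous Gains: Reachable Velocity Directions Beyond Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which balanced formations $N$ unit-speed agents can reach under Kuramoto-type steering when their constant positive gains are the only design parameters. Earlier answers were confined to two and three agents. For every $N\ge4$ and almost all initial headings, we prove that the reachable formations form a connected set of full dimension $N-2$. The reachable directions of a reference agent then form an interval, for which we give an explicit inner bound. If $N\ge3$, no two initial velocities are parallel or antiparallel, and the initial imbalance is below an explicit threshold, this bound is exact and a sign rule describes all reachable formations. From initial headings that are sufficiently close together but not all equal, nearly equal gains produce any prescribed balanced formation with distinct headings, up to rotation. The closeness required depends on that formation.
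\end{abstract}

\section{Introduction}

\subsection{Prelude}
A group of vehicles is in balanced formation when its velocity vectors add up to zero, so that its centroid is at rest. Sepulchre, Paley and Leonard \cite{SPL} stabilized such formations by a gradient steering law with a common gain. Jain and Ghose \cite{JG} gave each agent its own gain $K_k$ and used the gains to select the final formation.

Their main result concerns $N\in\{2,3\}$ agents with initial headings $\theta_{10}<\dots<\theta_{N0}$ and positive gains that obey an ordering assumption. It expresses the final heading of agent~1, called the reference direction, as a mean of the numbers
\begin{equation}\label{old}
\theta_{k0}-2(k-1)\pi/N,\qquad k=1,\dots,N,
\end{equation}
with weights proportional to $1/K_k$. It identifies the reachable reference directions with the open interval between the least and the greatest of these numbers. The relation between the gains and the final formation for general $N$ is left open in \cite{JG}. We study that problem here, with the same control law.

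\subsection{Motivations}
Two or three balanced unit vectors are equally spaced. Only their orientation is unknown, and one conserved quantity determines it. For $N\ge4$ the balanced formations have $N-2$ degrees of freedom, and this argument no longer locates the limit. A designer then needs to know how many of these degrees of freedom the gains control, and over what range.

\subsection{Literature Review}
Reachable directions for synchronization are treated in \cite{JGsync}. Later work on balancing with heterogeneous gains adds unequal speeds and saturation, with a detailed analysis of two agents \cite{JG17}, and studies stabilization when some gains vanish \cite{JG19}. We know of no description of the reachable balanced formations for $N\ge4$.

For equal gains the limit is well understood. The agents move by M\"obius transformations, so their cross-ratios are conserved \cite{WS,MMS}. The final shape is given by the conformal barycenter \cite{DE,CEM,CHMR}, and the global phase portrait is described in \cite{Burns}. Unequal gains destroy these conservation laws.

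The linearized problem is one of weighted least squares. There, the solutions are bounded independently of the weights \cite{Stewart,Todd} and lie in the convex hull of the basic solutions \cite{BT}; see \cite{HN} for the geometry of the corresponding projections. These linear results guided Section~\ref{sec:exact}, which proves counterparts for the nonlinear flow.

\subsection{Contributions}
All the results concern constant positive gains, and none needs an ordering assumption to define the reachable set.
\begin{itemize}
\item For $N\ge4$ and almost all initial headings, the reachable formations form a connected set with interior among the balanced ones. The reachable reference directions form an interval that contains an explicit interval $(\tilde\theta_m,\tilde\theta_M)$ (Theorem~\ref{thm:global}).
\item For $N\ge3$, under the near-balance condition \eqref{H}, these two intervals are equal. Under the same condition we give a necessary and sufficient test for the reachability of an entire formation (Theorem~\ref{thm:exact}).
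\item For $N\ge3$, any prescribed balanced shape with distinct headings is reachable from all initial headings that are close enough together but not all equal. In a suitable limit, the cross-ratios of the final velocities equal those of the gains (Theorem~\ref{thm:sync}).
\item For $N\ge9$ and almost all nearly equal initial headings, every reference direction on the circle is reachable (Corollary~\ref{cor:circle}).
\end{itemize}
We do not determine the exact reachable set for arbitrary initial headings.

\subsection{Organization}
Section~II sets up the problem and collects preliminary lemmas. Section~III treats general initial headings, Section~IV nearly balanced ones, and Section~V nearly synchronized ones. Section~VI lists the remaining questions.

\section{System Description and Problem Formulation}

\subsection{System Model}
Agent $k$ has position $r_k\in\mathbb C$ and heading $\theta_k$. The closed loop of \cite{JG} is
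\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad
\dot\theta_k=-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k).
\end{equation}
Throughout, $N\ge3$. Headings are real numbers, followed continuously in time. If a common turn rate $\omega_0$ is added, all statements about headings hold in the rotating frame.

\subsection{Notations}
We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$, and put
\[
z_k=e^{i\theta_k},\quad v_k=iz_k,\quad S=\sum_kz_k=se^{i\Psi},\quad U=\tfrac12s^2 .
\]
A subscript $0$ marks an initial value. The vector of ones is $\one$, and $P$ is the orthogonal projection of $\mathbb R^N$ onto $\one^\perp$. Headings are called \emph{distinct} if they are pairwise different modulo $2\pi$.

For $N$ different points on a circle or a line, $\chi\in\mathbb R^{N-3}$ denotes their cross-ratios. These are the images of points $4,\dots,N$ under the M\"obius map that sends the first three to $0,1,\infty$.

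Unless stated otherwise, we use $t/N$ as the time variable. Then
\begin{equation}\label{flow}
\dot\theta_k=K_kg_k,\qquad g_k=-\langle S,v_k\rangle=s\sin(\theta_k-\Psi),
\end{equation}
where $g=-\nabla U$, and
\begin{equation}\label{Sdot}
\dot S=-MS,\qquad M=\sum_kK_kv_kv_k^T .
\end{equation}
Since $\sum_k g_k=0$, the sum $\sum_k\theta_k/K_k$ is conserved for positive gains, as observed in \cite{JG}. When the integrals converge, we write
\[
\lambda=\int_0^\infty S\,dt,\qquad J_k=\int_0^\infty g_k\,dt .
\]
Thus $\lambda$ is the displacement of the centroid, and $K_kJ_k$ is the net turn of agent $k$.

\subsection{Background}
We use three standard results.

(T1) Every trajectory of a real-analytic gradient flow on a compact manifold converges. Moreover, $|\nabla U|\ge cU^\nu$ wherever $U$ is small, for some $c>0$ and $\nu\in(0,1)$ \cite{Loj}.

(T2) Let $Z$ be a set of equilibria of a smooth flow on $\mathbb R^n$, each having at least $q$ eigenvalues with positive real part. The points whose orbits converge to a point of $Z$ lie in countably many $C^1$ submanifolds of codimension at least $q$. This is the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, applied to a countable cover of $Z$.

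(T3) Let $O\subset\mathbb R^N$ be open, and let $H:[0,1]\times O\to\mathbb R^N$ be continuous with compact zero set. If $H(0,\cdot)$ is $C^1$ and has exactly one zero, which is nondegenerate, then $H(1,\cdot)$ has a zero. This is the homotopy invariance of the Brouwer degree \cite{Deimling}.

Zero gains will serve as a tool. We call an agent \emph{moving} if $K_k>0$ and \emph{frozen} if $K_k=0$. For $K\ge0$, system \eqref{flow} is a gradient flow in the moving headings, for a constant metric. By (T1) it has a limit, denoted by $F(\theta_0,K)$. The matrix $M$ is positive definite exactly when the velocities of the moving agents do not all lie on one line through the origin.

\begin{lem}\label{lem:reg}
Let $K\ge0$, and let $F(\theta_0,K)$ be balanced.
\begin{enumerate}
\item[(i)] If $M$ is positive definite at the limit, then all nearby data have balanced limits, and $F$ and $\lambda$ are analytic near $(\theta_0,K)$.
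\item[(ii)] If at most one gain is zero, then all nearby data with nonnegative gains have balanced limits, and $F$ is continuous at $(\theta_0,K)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) Allow complex $\theta$ and $K$, with $S=(\sum\cos\theta_k,\sum\sin\theta_k)\in\mathbb C^2$. In a complex neighborhood of the limit and of $K$, the Hermitian part of $M$ is at least $\mu I$ with $\mu>0$, and $|\dot\theta|\le C|S|$. A solution that starts close enough to the limit therefore has $|S(t)|\le e^{-\mu t}|S(0)|$ and length at most $C|S(0)|/\mu$, and it stays in the neighborhood. Its limit and the integral of $S$ are uniform limits of holomorphic functions of the data. Composing with the flow over a finite time proves (i).

(ii) Since $\sum g_k=0$, we have $-\dot U=\sum K_kg_k^2\ge c|g|^2$, uniformly for nearby nonnegative gains. Once $U$ is small, (T1) gives $-\frac{d}{dt}U^{1-\nu}\ge c'|\dot\theta|$. The remaining length is thus $O(U^{1-\nu})$. The limit is a critical point with small $U$, so it is balanced by (T1). Continuous dependence over finite times completes the proof.
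\end{IEEEproof}

The next lemma refines the saddle analysis of \cite{SPL,JG}.

\begin{lem}\label{lem:gen}
\begin{enumerate}
\item[(i)] Fix $K\ge0$. For almost every $\theta_0$, the limit minimizes $|S|$ over all values of the moving headings.
\item[(ii)] Let $N\ge4$, and fix a segment of positive gain vectors. For almost every $\theta_0$, the limit is balanced for every $K$ on that segment.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
At an equilibrium with $s>0$, each moving agent has $z_k=\sigma_ke^{i\Psi}$ with $\sigma_k=\pm1$. The Hessian of $U$ in the moving headings is the form
\begin{equation}\label{hess}
\Big(\sum\sigma_k\xi_k\Big)^2-s\sum\sigma_k\xi_k^2 .
\end{equation}
By Sylvester's law of inertia, its negative index equals the number of positive eigenvalues of the linearization of \eqref{flow}. Let $c$ be the sum of the frozen velocities, and let $n$ be the number of moving agents.

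(i) If all $\sigma_k=-1$, then $s=|c|-n$, which is minimal. If two signs are positive, \eqref{hess} is negative on a zero-sum vector supported on those two agents. If $\sigma_a=1$ and $\sigma_b=-1$, then \eqref{hess} restricts to
\[
(\xi_a-\xi_b)\big((1-s)\xi_a-(1+s)\xi_b\big),
\]
which is indefinite. The remaining case is $n=1$ with a positive sign. Then either $s>1$ and \eqref{hess} is negative, or $s=1-|c|$, which is minimal. Every non-minimizing equilibrium therefore has a positive eigenvalue, and (T2) applies.

(ii) Here $s=\sum\sigma_k>0$, so at least three signs are positive. The form \eqref{hess} is negative definite on the two-dimensional space of zero-sum vectors supported on three such agents. Adjoin the parameter of the segment as a constant state variable. By (T2), the data with unbalanced limits lie in countably many $C^1$ submanifolds of $\mathbb R^{N+1}$ of dimension at most $N-1$. Their projections to $\mathbb R^N$ have measure zero.
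\end{IEEEproof}

The following facts are known \cite{WS,MMS,DE,CEM}. We include a short proof.

\begin{lem}\label{lem:equal}
If $K=\one$ and the initial headings are distinct, then the limit is balanced, the headings stay distinct up to and including the limit, and $\chi(z)$ is conserved. Two balanced formations with distinct headings, the same cyclic order and the same $\chi$ differ by a rotation.
\end{lem}

\begin{IEEEproof}
From \eqref{flow},
\[
\frac{d}{dt}\log|z_k-z_l|=\tfrac12\langle S,z_k+z_l\rangle .
\]
These terms cancel in the modulus of a cross-ratio. Cross-ratios of points on a circle are real, so they are constant. The sum $\sum_{k<l}\log|z_k-z_l|$ has derivative $(N-1)s^2/2$, and each of its terms is at most $\log2$. Hence every term is bounded below and $\int s^2dt<\infty$. This proves the first statement.

Two formations as in the second statement are related by an automorphism of the disc. After rotating both, it is $z\mapsto(z+a)/(1+az)$ with $0\le a<1$. If $a>0$, this map fixes $\pm1$ and increases the real part of every other point of the circle. Both sums vanish, so $a=0$.
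\end{IEEEproof}

We also need the first-order behavior near a balanced state $\theta^*$ whose velocities do not all lie on one line. Fix $\Delta\in\mathbb R^N$ and start from
\begin{equation}\label{path}
\theta^\tau=\theta^*-\tau\Delta
\end{equation}
with $K>0$. Both $\lambda$ and $J_k$ vanish at $\tau=0$. By Lemma~\ref{lem:reg}(i), the quotients $\hat\lambda=\lambda/\tau$ and $\hat J_k=J_k/\tau$ extend analytically to $\tau=0$. Along the trajectory, $\theta(t)=\theta^*+O(\tau)$ and $\int s\,dt=O(\tau)$. Integrating \eqref{flow} and \eqref{Sdot} therefore gives, at $\tau=0$,
\begin{equation}\label{lin}
\hat J_k=-\langle\hat\lambda,v_k^*\rangle,\qquad
\sum_k(K_k\hat J_k-\Delta_k)v_k^*=0 .
\end{equation}
These equations determine $\hat\lambda$, because $M$ is invertible at $\theta^*$.

\subsection{Problem Description}
Let $\cB=\{\theta\in\mathbb R^N:S=0\}$. Near any point whose velocities do not all lie on one line, $\cB$ is a manifold of dimension $N-2$. We wish to describe
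\begin{align*}
\cR&=\{F(\theta_0,K):K_k>0\text{ for all }k\}\cap\cB,\\
\cI&=\{\theta_1:\theta\in\cR\},
\end{align*}
the sets of reachable formations and of reachable reference directions.

\section{Reachable Velocity Directions}

We first define the numbers that replace \eqref{old}. The idea is to let a group $G$ of agents turn quickly, to let agent~1 turn slowly, and to freeze the others.

For a nonempty set $G\subset\{2,\dots,N\}$ with $n$ elements, put
\[
c_G=\sum_{k\notin G\cup\{1\}}z_{k0}.
\]
We call $G$ \emph{admissible} if
\begin{itemize}
\item $c_G$ is not a real multiple of $z_{10}$,
\item $n-1<|c_G|<n+1$, and
\item either $n=1$ or $|c_G+z_{10}|>n$.
\end{itemize}
For such $G$, let $\alpha_G$ be the argument of $c_G$ in $(\theta_{10}-\pi,\theta_{10}+\pi)$, and set
\begin{equation}\label{tilde}
\tilde\theta_G=\alpha_G+\sgn(\theta_{10}-\alpha_G)\arccos\frac{n^2-1-|c_G|^2}{2|c_G|}.
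\end{equation}
Let $H_G$ be the component of $\mathbb R\setminus(\alpha_G+\pi\mathbb Z)$ that contains $\theta_{10}$. The function $\vartheta\mapsto|c_G+e^{i\vartheta}|$ is strictly monotone on $H_G$, and $\tilde\theta_G$ is the point of $H_G$ where it equals $n$.

Finally, let $\tilde\theta_m$ and $\tilde\theta_M$ be the least and the greatest of $\theta_{10}$ and the numbers $\tilde\theta_G$ with $G$ admissible.

\begin{thm}\label{thm:global}
Consider $N\ge4$ agents governed by \eqref{model}. For almost every $\theta_0$, the set $\cR$ is connected and has nonempty interior in $\cB$. The set $\cI$ is an interval of positive length, and
\begin{equation}\label{incl}
\cI\supset(\tilde\theta_m,\tilde\theta_M).
\end{equation}
\end{thm}

\begin{IEEEproof}
\emph{Connectedness.} By Lemma~\ref{lem:reg}(ii), the positive gains with a balanced limit form an open set on which $F$ is continuous. By Lemma~\ref{lem:gen}(ii), for almost every $\theta_0$ this set contains every segment between positive rational vectors. It is therefore connected. Hence $\cR$ is connected and $\cI$ is an interval.

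\emph{Interior.} The states with distinct headings form an open set of full measure. On this set, $\partial_KF(\theta_0,\one)$ is analytic by Lemmas~\ref{lem:equal} and~\ref{lem:reg}(i). Each component of the set contains a state $\theta^*$ whose velocities form a regular polygon.

Choose $\psi$ so that all the numbers $\Delta_k=\sin(\theta_k^*-\psi)$ are nonzero, and consider \eqref{path}. For small $\xi$ with $\sum\xi_kv_k^*=0$, take $K_k=1+\xi_k/\Delta_k$. Then \eqref{lin} is solved by $\hat\lambda=e^{i\psi}$, and $K_k\hat J_k=\Delta_k+\xi_k$ at $\tau=0$. These vectors $\xi$ span a space of dimension $N-2$. Since
\[
F_k(\theta^\tau,K)=\theta_k^\tau+\tau K_k\hat J_k,
\]
the matrix $\partial_KF(\theta^\tau,\one)$ has rank at least $N-2$ for small $\tau\ne0$.

By analyticity, the same rank bound holds almost everywhere in the component. At such $\theta_0$, the map $K\mapsto F(\theta_0,K)$ is a submersion into $\cB$ at $K=\one$. Thus $F(\theta_0,\one)$ is interior to $\cR$. At that point $z_2,\dots,z_N$ are different, so they do not lie on one line. Hence $\theta_1$ can be varied within $\cB$, and $\cI$ has positive length.

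\emph{The inclusion.} After discarding another null set, we may assume that Lemma~\ref{lem:gen}(i) holds for all rational $K\ge0$. We may also assume that no sum of two or more initial velocities has integer modulus.

If $K\ge0$ has a balanced limit, then $F_1(\theta_0,K)$ belongs to the closure $\overline{\cI}$. With at most one frozen agent, this follows from Lemma~\ref{lem:reg}(ii). With two or more, the final velocities of the moving agents have a sum of non-integer modulus. They cannot lie on one line, so Lemma~\ref{lem:reg}(i) applies. In particular, $K=(0,1,\dots,1)$ has a balanced limit by Lemma~\ref{lem:gen}(i), and so $\theta_{10}\in\overline{\cI}$.

Let $G$ be admissible, with $\tilde\theta_G\ne\theta_{10}$. Let $E(\vartheta)$ be the minimum of $|S|$ over the headings in $G$, when $\theta_1=\vartheta$ and the other agents keep their initial headings. Then
\[
E(\vartheta)=
\begin{cases}
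\big||c_G+e^{i\vartheta}|-1\big|,&n=1,\\
\max\{|c_G+e^{i\vartheta}|-n,\,0\},&n\ge2 .
\end{cases}
\]
On the side of $\tilde\theta_G$ in $H_G$ that contains $\theta_{10}$, the function $E$ is positive and increases strictly with the distance from $\tilde\theta_G$. Pick $\vartheta'\in H_G$ on that side and beyond $\theta_{10}$, so that $E(\vartheta')>E(\theta_{10})$.

With unit gains on $G$ and zero gains elsewhere, $s(t)$ tends to $E(\theta_{10})$. Hence $s(t_1)<E(\vartheta')$ at some time $t_1$. Now give agent~1 a small positive rational gain. The inequality at $t_1$ persists, and $\theta_1$ does not reach $\vartheta'$ by time $t_1$. It cannot reach $\vartheta'$ later either, since $s$ is nonincreasing and $s\ge E(\theta_1)$.

Because $E(\tilde\theta_G)=0$, Lemma~\ref{lem:gen}(i) shows that this trajectory has a balanced limit. Thus $E(F_1)=0$ and $F_1\in\overline{\cI}$. Since $E$ has no zero strictly between $\vartheta'$ and $\tilde\theta_G$, the number $\tilde\theta_G$ lies in the closed interval between $\theta_{10}$ and $F_1$. So $\tilde\theta_G\in\overline{\cI}$. An interval whose closure contains $\tilde\theta_m$ and $\tilde\theta_M$ satisfies \eqref{incl}.
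\end{IEEEproof}

\begin{example}
Let $\theta_0=(0^\circ,-40^\circ,-20^\circ,20^\circ,40^\circ)$. The set $G=\{3,5\}$ is admissible, with $|c_G|=\sqrt3$, $\alpha_G=-10^\circ$ and $\tilde\theta_G=80^\circ$. By symmetry, $G=\{2,4\}$ gives $-80^\circ$. Every reference direction in $[-79^\circ,79^\circ]$ is therefore reachable from almost every state sufficiently near $\theta_0$.
\end{example}

\section{Nearly Balanced Agents: The Exact Reachable Set}\label{sec:exact}

Define the separation of the initial state by
\[
\gamma=\min_{j\ne k}|\sin(\theta_{j0}-\theta_{k0})| .
\]
We will determine $\cR$ when
\begin{equation}\label{H}
0<|S_0|\le\gamma^2/200 .
\end{equation}
Linearization alone does not suffice, because the ratios of the gains are unbounded. We begin with two estimates that do not depend on the gains.

\subsection{Estimates Uniform in the Gains}

\begin{lem}\label{lem:turn}
If $K\ge0$ and $s_0<\gamma^2/32$, then
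\[
\sum_k\int_0^\infty|\dot\theta_k|\,dt\le7s_0/\gamma ,
\]
and $|\sin(\theta_j-\theta_k)|\ge3\gamma/4$ for all $j\ne k$ and all times. If at least two gains are positive, the limit is balanced and Lemma~\ref{lem:reg}(i) applies.
\end{lem}

\begin{IEEEproof}
Assume $s_0>0$. Consider an initial time interval on which the total turning is at most $\gamma/4$. On it, $|\sin(\theta_j-\theta_k)|\ge3\gamma/4$ for $j\neq k$.

Let $h=\min_k|g_k|$, let $j=j(t)$ be the first index that attains this minimum, and put $A=\sum_{k\ne j}|\dot\theta_k|$. Since $|\sin(a-b)|\le|\sin a|+|\sin b|$, we have $|\sin(\theta_k-\Psi)|\ge3\gamma/8$ for $k\ne j$. Therefore
\[
-\dot s=\sum_k|\sin(\theta_k-\Psi)|\,|\dot\theta_k|\ge\tfrac38\gamma A,
\]
and $\int A\,dt\le8s_0/(3\gamma)$.

To control the remaining agent, differentiate $g_j$:
\[
\dot g_j=(\langle S,z_j\rangle-1)\dot\theta_j-\sum_{k\ne j}\cos(\theta_j-\theta_k)\dot\theta_k .
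\]
The function $h$ is Lipschitz, and $\dot\theta_j=K_jg_j$. Hence, for almost every $t$,
\[
\dot h\le-(1-s_0)|\dot\theta_j|+A .
\]
Using $h\ge0$, $h(0)\le s_0<1/32$ and $\gamma\le1$, we obtain
\[
\int|\dot\theta_{j(t)}|\,dt\le\frac{32}{31}\Big(s_0+\frac{8s_0}{3\gamma}\Big)<\frac{4s_0}{\gamma}.
\]
The total turning on the interval is thus at most $7s_0/\gamma$, which is less than $\gamma/4$. By continuity the bounds hold for all time. With two positive gains, $M$ is then uniformly positive definite, and \eqref{Sdot} gives $S\to0$.
\end{IEEEproof}

The second estimate says that the path of the centroid is at most twice as long as its chord.

\begin{lem}\label{lem:chord}
Let $K>0$. Suppose that $L=\int_0^\infty s\,dt$ is finite and that every heading stays within $1/24$ of its starting value. Then $L\le2|\lambda|$.
\end{lem}

\begin{IEEEproof}
Assume $s(0)>0$, and put $T=\sum K_k$ and $Q=\sum K_kz_k^2$. Equation \eqref{Sdot} becomes
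\begin{equation}\label{Q}
2\dot S=-TS+Q\bar S .
\end{equation}
Rotate the plane so that $Q(0)=qT$ with $q\ge0$. By hypothesis, $|Q(t)-qT|\le T/12$.

\emph{Case 1: $q\le1/6$.} Then $|Q|\le T/4$, so $\dot s\le-3Ts/8$ and $s(0)\ge3TL/8$. Integrating \eqref{Q} gives
\[
T|\lambda|\ge2s(0)-TL/4\ge TL/2 .
\]

\emph{Case 2: $q>1/6$.} By \eqref{Q}, $|2\dot\Psi/T+q\sin2\Psi|\le1/12$. Whenever $|\sin2\Psi|\ge1/2$, the angle $\Psi$ therefore moves toward the nearest multiple of $\pi$.

If $\Psi$ starts in $[-5\pi/12,5\pi/12]$ modulo $\pi$, it stays in the convex hull of its starting value and $[-\pi/12,\pi/12]$. Otherwise it stays in $[5\pi/12,7\pi/12]$ modulo $\pi$ until it reaches an endpoint, if it ever does, and from then on the previous sentence applies. In either case the range of $\Psi$ has length at most $2\pi/3$. Projecting $\lambda$ on the middle direction gives $|\lambda|\ge L\cos(\pi/3)$.
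\end{IEEEproof}

Suppose that a trajectory satisfies the hypotheses of Lemma~\ref{lem:chord}, and that $|\theta_k(t)-\theta_{k0}|\le\gamma/16$ for all $k$ and $t$. It need not start at $\theta_0$. Since $J_k=-\int\langle S,v_k\rangle dt$, we get
\begin{equation}\label{key}
\big|J_k+\langle\lambda,v_{k0}\rangle\big|\le\gamma|\lambda|/8 .
\end{equation}
Note that $-\langle\lambda,v_{k0}\rangle=|\lambda|\sin(\theta_{k0}-\arg\lambda)$.

\subsection{Reachable Formations and Convergence Point}

\begin{thm}\label{thm:exact}
Consider $N\ge3$ agents governed by \eqref{model}, with initial headings that satisfy \eqref{H}. Then all positive gains lead to balance, and the following hold.
\begin{enumerate}
\item[(a)] A balanced formation $\theta^*=\theta_0+\Delta$ is reachable if and only if $\max_k|\Delta_k|\le\gamma/4$ and there is an angle $\psi$ with
\begin{equation}\label{sign}
\sgn\Delta_k=\sgn\sin(\theta_{k0}-\psi)\quad\text{for all }k,
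\end{equation}
where $\sgn0=0$.
\item[(b)] If, in (a), $|\sin(\theta_{k0}-\psi)|\ge\gamma/4$ for all $k$, then $\theta^*$ can be reached with the centroid displaced by any prescribed positive multiple of $e^{i\psi}$.
\item[(c)] $\cI=(\tilde\theta_m,\tilde\theta_M)$, and the admissible sets are exactly the $N-1$ singletons.
\end{enumerate}
\end{thm}

Condition \eqref{sign} says that a line through the origin separates the initial velocities with a net turn to the left from those with a net turn to the right.

\begin{IEEEproof}
By Lemma~\ref{lem:turn}, all positive gains lead to balance, with total turning at most $7\gamma/200<\gamma/24$.

\emph{Necessity in (a).} The bound on $\Delta$ follows at once. Also, $\lambda\ne0$ by Lemma~\ref{lem:chord}, and \eqref{key} holds. Put $\psi_0=\arg\lambda$. At most one index $j$ has $|\sin(\theta_{j0}-\psi_0)|<\gamma/2$. For every other $k$, \eqref{key} shows that $\Delta_k=K_kJ_k$ has the sign of $\sin(\theta_{k0}-\psi_0)$.

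If there is no such $j$, take $\psi=\psi_0$. Otherwise, move $\psi_0$ to the nearest point of $\theta_{j0}+\pi\mathbb Z$, or slightly to one side of that point, according to the sign of $\Delta_j$. No other sign changes, because the line of agent $j$ is the one nearest to $\psi_0$.

\emph{Sufficiency in (a), and (b).} Let $\theta^*$ satisfy the conditions in (a). Either no $\Delta_k$ vanishes (Case~1), or exactly one, $\Delta_j$, vanishes and $\psi\equiv\theta_{j0}\pmod\pi$ (Case~2). We deform the problem to its linearization in four steps.

\emph{Step 1: size of $\Delta$.} In Case~1, let $\psi'$ be the midpoint of the interval of angles around $\psi$ that satisfy \eqref{sign}. In Case~2, let $\psi'=\psi$. Then $|\sin(\theta_{k0}-\psi')|\ge\gamma/2$ whenever $\Delta_k\ne0$. Since $\theta^*$ is balanced,
\begin{align*}
\langle S_0,e^{i\psi'}\rangle&=\sum_k\int_0^{\Delta_k}\sin(\theta_{k0}+\varphi-\psi')\,d\varphi\\
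&\ge\sum_k|\Delta_k|\Big(\frac\gamma2-\frac{|\Delta_k|}{2}\Big)\ge\frac{3\gamma}{8}\sum_k|\Delta_k| .
\end{align*}
Thus $\sum|\Delta_k|\le8s_0/(3\gamma)\le\gamma/75$, and in particular $\sum\Delta_k^2\le s_0$. In Case~1 we now fix any $\psi$ as in (b); the angle $\psi'$ is one such choice.

\emph{Step 2: the deformation.} Take the initial states \eqref{path} with $0\le\tau\le1$, so that $\theta^1=\theta_0$. The error bound for linear interpolation gives
\[
|S(\theta^\tau)|\le\tau s_0+\tfrac12\tau(1-\tau)\sum\Delta_k^2\le s_0 .
\]
The separation of $\theta^\tau$ is at least $74\gamma/75$. By Lemma~\ref{lem:turn}, the total turning from $\theta^\tau$ is less than $\gamma/24$ for all $K>0$. Every heading therefore stays within $\gamma/24+\gamma/75<\gamma/16$ of $\theta_{k0}$. Consequently $\hat\lambda$ and $\hat J_k$ are continuous on $[0,1]\times(0,\infty)^N$. They satisfy \eqref{key} there, at $\tau=0$ by continuity.

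Fix two agents $a\ne b$ with $\Delta_a,\Delta_b\ne0$. We impose $N$ equations on $K$, namely
\begin{equation}\label{sys}
K_k\hat J_k=\Delta_k\qquad(k\ne a,b),
\end{equation}
together with
\begin{equation}\label{norm}
\begin{cases}
\hat\lambda=e^{i\psi}&\text{in Case 1},\\
K_j=1,\quad\langle\hat\lambda,e^{i\psi}\rangle=1&\text{in Case 2}.
\end{cases}
\end{equation}

Every solution also satisfies \eqref{sys} for $k=a,b$. At $\tau=0$ this follows from \eqref{lin}, since $v_a^*$ and $v_b^*$ are independent. For $\tau>0$, \eqref{sys} says that $F_k=\theta_k^*$ for $k\ne a,b$. Both formations are balanced, so
\[
e^{iF_a}+e^{iF_b}=z_a^*+z_b^*\ne0 .
\]
A nonzero sum determines two unit vectors up to exchange. All the headings involved are within $\gamma/16$ of their values in $\theta_0$, which excludes an exchange and shifts by multiples of $2\pi$. Hence $F=\theta^*$.

\emph{Step 3: bounds on the solutions.} In Case~1, \eqref{key} gives $\gamma/8\le|\hat J_k|\le3$ for all $k$.

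In Case~2 we have $\hat J_j=0$, so \eqref{key} gives $|\sin(\psi-\arg\hat\lambda)|\le\gamma/8$. Hence $1\le|\hat\lambda|\le2$, and $|\sin(\theta_{k0}-\arg\hat\lambda)|\ge7\gamma/8$ for $k\ne j$. The same bounds on $|\hat J_k|$ follow for $k\ne j$.

In both cases,
\[
|\Delta_k|/3\le K_k\le8|\Delta_k|/\gamma\quad\text{whenever }\Delta_k\ne0 .
\]
The solutions therefore form a compact subset of $[0,1]\times(0,\infty)^N$.

\emph{Step 4: the equations at $\tau=0$.} Here the equations force $\hat\lambda=e^{i\psi}$. In Case~2, this is because $\hat J_j=0$ makes $\hat\lambda$ parallel to $z_j^*=\pm e^{i\psi}$. The only possible solution is thus
\[
K_k=\frac{\Delta_k}{\sin(\theta_k^*-\psi)}>0\qquad(\Delta_k\ne0),
\]
with $K_j=1$ in Case~2. By \eqref{lin}, it is a solution.

Let $\delta K$ be in the kernel of the Jacobian there. The argument just given shows that $\delta\hat\lambda=0$, and so all $\delta\hat J_k=0$. Equations \eqref{sys} and \eqref{norm} then give $\delta K_k=0$ for $k\ne a,b$. Finally, \eqref{lin} gives $\delta K_a\hat J_av_a^*+\delta K_b\hat J_bv_b^*=0$, whence $\delta K=0$.

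By (T3), there is a solution at $\tau=1$, and it steers $\theta_0$ to $\theta^*$. In Case~1 it has $\lambda=e^{i\psi}$. Dividing all gains by $\rho>0$ leaves the limit unchanged and multiplies $\lambda$ by $\rho$. This proves (a) and (b).

\emph{Proof of (c).} Any two initial velocities satisfy $|z_{j0}+z_{k0}|\le\sqrt{4-\gamma^2}\le2-\gamma^2/4$. If $G$ has $n\ge2$ elements, then
\[
|c_G+z_{10}|\le s_0+n-\gamma^2/4<n,
\]
so $G$ is not admissible.

For $G=\{l\}$, let only agents $1$ and $l$ move. By Lemma~\ref{lem:turn}, the limit $\theta^{(l)}$ is balanced and lies in $\overline{\cR}$. Along this trajectory $c_G=S-z_1-z_l$, so
\[
|\langle c_G,v_1\rangle|\ge3\gamma/4-s_0>0 .
\]
At the limit $c_G=-(z_1+z_l)$, so $0<|c_G|<2$. It follows that $G$ is admissible, that $\theta_1$ remains in $H_G$, and that $\theta_1^{(l)}=\tilde\theta_G$. Freezing agent~1 alone shows likewise that $\theta_{10}\in\overline{\cI}$.

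The set $\cI$ is an interval, being a continuous image of $(0,\infty)^N$. Condition \eqref{sign} survives small changes of $\Delta$, since a zero entry can be given either sign by moving $\psi$. Reachable formations also satisfy the bound in (a) strictly. Hence $\cR$ is open in $\cB$. As $v_2$ and $v_3$ are independent, $\theta_1$ can be varied in both directions within $\cB$, and so $\cI$ is open.

It remains to identify the endpoints. Let $\theta_0+\Delta$ maximize or minimize $\theta_1$ on the compact set $\overline{\cR}$. If $\Delta_1=0$, the endpoint is $\theta_{10}$, so assume $\Delta_1\ne0$. There are finitely many sign patterns in \eqref{sign}. Hence there is an angle $\psi$, with all $\sin(\theta_{k0}-\psi)\ne0$, such that $\Delta_k\sin(\theta_{k0}-\psi)\ge0$ for all $k$.

Suppose that $\Delta_a,\Delta_b\ne0$ for two agents other than agent~1. Change $\Delta_1$ slightly in either direction, and give each zero entry a small value with the sign of $\sin(\theta_{k0}-\psi)$. By the implicit function theorem, small changes of $\Delta_a$ and $\Delta_b$ restore balance. The new formation is reachable by (a), which contradicts extremality.

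So $\Delta$ vanishes outside a pair $\{1,l\}$. The uniqueness argument of Step~2 gives $\theta_0+\Delta=\theta^{(l)}$, and the endpoint is $\tilde\theta_{\{l\}}$.
\end{IEEEproof}

\begin{remark}
Let $N=3$ and $\theta_{10}<\theta_{20}<\theta_{30}<\theta_{10}+2\pi$. Under \eqref{H}, formula \eqref{tilde} gives $\tilde\theta_{\{3\}}=\theta_{20}-2\pi/3$ and $\tilde\theta_{\{2\}}=\theta_{30}-4\pi/3$. Part (c) then returns the interval spanned by the numbers \eqref{old}.
\end{remark}

\begin{remark}
The ordering assumption of \cite{JG} can exclude part of the interval stated there. For $\theta_0=(0^\circ,40^\circ,60^\circ)$ it requires $K_2\le K_3$. The numbers \eqref{old} are $0^\circ$, $-80^\circ$ and $-180^\circ$, and their weighted mean then always exceeds $-130^\circ$. This is one reason to work with all positive gains.
\end{remark}

\section{Nearly Synchronized Agents: Angular Separations and Gains}

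We now consider a group that starts in almost parallel motion. Write
\[
P\theta_0=\varepsilon x,\qquad|x|=1,\qquad\ell=\log(1/\varepsilon),
\]
with $\varepsilon>0$ small. The group stays near synchrony for a time of order $\ell$. Gain differences of order $1/\ell$ therefore have an effect of order one.

\begin{lem}\label{lem:escape}
Let $(D,x)$ range over a compact set of real diagonal matrices and unit vectors in $\one^\perp$, such that $y=e^{PDP}x$ has pairwise different entries. Take $K_k=1+D_{kk}/\ell$. For all small $\varepsilon$, the limit $F$ is balanced and depends continuously on $D$. Its entries are ordered like those of $y$ and span less than $2\pi$. Moreover, $\chi(e^{iF})\to\chi(y)$ uniformly as $\varepsilon\to0$.
\end{lem}

\begin{IEEEproof}
In the time variable of \eqref{model}, $u=P\theta$ satisfies
\[
\dot u=Bu+O(|u|^3),\qquad B=I+PDP/\ell .
\]
For $|t|\le\ell$ we have $\|e^{Bt}\|\le Ce^t$. Hence $w=e^{-Bt}u$ obeys $|\dot w|\le Ce^{2t}|w|^3$ on $[0,\ell]$.

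Fix a small $\rho>0$ and put $t_1=\ell+\log\rho$. As long as $t\le t_1$ and $|w|\le2\varepsilon$,
\[
|w-\varepsilon x|\le C\varepsilon^3e^{2t_1}=C\varepsilon\rho^2 .
\]
For small $\rho$ this bound therefore holds up to $t_1$. Since $t_1/\ell\to1$,
\[
u(t_1)=\rho\big(y+O(\rho^2)+o(1)\big)\quad\text{as }\varepsilon\to0,
\]
uniformly in $(D,x)$. The entries of $u(t_1)$ are ordered like those of $y$. As $\tan(u_k/2)$ is a M\"obius function of $e^{iu_k}$,
\[
\chi(e^{iu(t_1)})=\chi(y)+O(\rho^2)+o(1).
\]

For fixed $\rho$ and small $\varepsilon$, the states $u(t_1)$ lie in a compact set of states with distinct headings. By Lemma~\ref{lem:equal}, equal gains take these states to balance. They preserve $\chi$ and the order, and they keep the span below $2\pi$. By Lemma~\ref{lem:reg}(i), all nearby data have balanced limits that depend continuously on the data. Since $K\to\one$, we have $F(u(t_1),K)-F(u(t_1),\one)\to0$ uniformly.

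The actual limit differs from $F(u(t_1),K)$ by a rotation. Letting $\varepsilon\to0$ and then $\rho\to0$ proves the lemma.
\end{IEEEproof}

\begin{thm}\label{thm:sync}
Consider $N\ge3$ agents governed by \eqref{model}, and let $j$ be an agent with the largest initial heading.
\begin{enumerate}
\item[(a)] Let $d_1,\dots,d_N$ be different real numbers, with $d_j$ the largest. Take $K_k=1+\kappa d_k/\ell$ with $\kappa>0$, so that $\chi(K)=\chi(d)$. Then, for fixed $x$,
\[
\lim_{\kappa\to\infty}\ \lim_{\varepsilon\to0}\ \chi(e^{iF})=\chi(d).
\]
\item[(b)] Let $\theta^*$ be any balanced formation with distinct headings, represented by angles in $(\theta_j^*-2\pi,\theta_j^*]$. There are $C,\varepsilon_0>0$, depending only on this formation, with the following property. Whenever $0<\varepsilon<\varepsilon_0$, some positive gains with $|K_k-1|\le C/\ell$ give
\[
F=\theta^*+\alpha\one\quad\text{for some }\alpha\in\mathbb R .
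\]
The means of $F$ and $\theta_0$ differ by $O(1/\ell)$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) Let $D=\operatorname{diag}(d)$. We use the classical secular equation \cite{Golub},
\[
\sum_k\frac{1}{d_k-\mu}=0 .
\]
It has one root between each pair of consecutive $d_k$. For a root $\mu$, the vector with entries $\eta_k=1/(d_k-\mu)$ lies in $\one^\perp$ and satisfies $D\eta=\mu\eta+\one$. Hence $PDP\eta=\mu\eta$, and these roots are all the $N-1$ eigenvalues of $PDP$ on $\one^\perp$.

Take the largest root. Then $\eta_j>0$, and $\eta_k<0$ for $k\ne j$. Since $x_j$ is maximal and $x$ is not constant,
\[
x^T\eta=\sum_{k\ne j}|\eta_k|(x_j-x_k)>0 .
\]
The matrix $PDP$ is symmetric, so
\begin{equation}\label{dir}
\frac{e^{\kappa PDP}x}{|e^{\kappa PDP}x|}\longrightarrow\frac{\eta}{|\eta|}\qquad(\kappa\to\infty).
\end{equation}
The convergence is uniform over the compact set of unit vectors $x\in\one^\perp$ with $x_j$ maximal, and it is locally uniform in $d$. The entries of $\eta$ are a M\"obius image of those of $d$, so $\chi(\eta)=\chi(d)$. Lemma~\ref{lem:escape}, applied to $\kappa D$, proves (a).

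(b) There are finitely many choices of $j$, so we may fix one. Choose $\beta$ strictly between the two largest entries of $\theta^*$, and put
\[
d_k^*=\cot\frac{\theta_k^*-\beta}{2}.
\]
Then $\chi(d^*)=\chi(z^*)$. The largest entry is $d_j^*$, and the others decrease as $\theta_k^*$ increases. The corresponding vector $\eta$ is therefore ordered like $\theta^*$.

Keep $d_k=d_k^*$ for $k=1,2,3$. Parametrize the nearby vectors $d$ by $\xi=\chi(d)$, in a closed ball of radius $\delta$ about $\chi(z^*)$. For $N=3$ this ball is a point. Choose $\delta$ so small that each such $d$ is ordered like $d^*$.

By \eqref{dir}, we can fix $\kappa$ so that, for all these $d$ and all the allowed $x$, the vector $e^{\kappa PDP}x$ is ordered like $\theta^*$ and has cross-ratios within $\delta/2$ of $\xi$. By Lemma~\ref{lem:escape}, for small $\varepsilon$ the map $\Phi(\xi)=\chi(e^{iF})$ is continuous and satisfies $|\Phi(\xi)-\xi|\le\delta$. Brouwer's fixed point theorem, applied to
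\[
\xi\mapsto\chi(z^*)+\xi-\Phi(\xi),
\]
gives $\xi$ with $\Phi(\xi)=\chi(z^*)$.

By Lemma~\ref{lem:equal}, the final velocities are a rotation of $z^*$. The vectors $F$ and $\theta^*$ have the same order and both span less than $2\pi$, so $F-\theta^*$ is a multiple of $\one$. The statement about the means follows from $\sum(F_k-\theta_{k0})/K_k=0$, because $P(F-\theta_0)$ is bounded and $K_k=1+O(1/\ell)$.
\end{IEEEproof}

\begin{example}
Let $\theta^*$ be a splay formation, that is, a regular polygon, with the agents in any prescribed order. By part (b), law \eqref{model} reaches a rotation of it from all initial headings that are close enough together but not all equal. The higher harmonics used for this purpose in \cite{SPL,JG} are not needed, although the gains depend on the initial state.
\end{example}

\begin{cor}\label{cor:circle}
For each $N\ge9$ there is $\varepsilon_0>0$ such that, for almost every $\theta_0$ with $|P\theta_0|<\varepsilon_0$, the interval $\cI$ is longer than $2\pi$. Positive gains then reach every reference direction on the circle.
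\end{cor}

\begin{IEEEproof}
By the symmetry $\theta\mapsto-\theta$, we may assume that the largest initial heading belongs to an agent $j\ne1$. We construct two targets with distinct headings in $(0,2\pi)$.

In the first, place three headings just below $2\pi$ and one just above $0$. In the second, place two just below $2\pi$ and two just above $0$. In each case choose these four so that their sines add up to zero. Their velocities then have a real sum slightly less than $4$.

Place the other $N-4\ge5$ headings symmetrically about $\pi$, with equal spacing. As the spacing grows from $0$ to $2\pi/(N-4)$, the sum of their velocities passes continuously through real values from $-(N-4)$ to $0$. Some spacing therefore balances the formation. These headings stay at least $\pi/(N-4)$ away from $0$ and $2\pi$, so all headings are distinct.

The mean headings of the two targets are as close as we wish to $\pi+2\pi/N$ and to $\pi$. In both, assign the highest heading to agent $j$. Assign to agent~1 the lowest heading of the first target and the second highest of the second. By Theorem~\ref{thm:sync}(b), for small $\varepsilon$ the set $\cI$ contains points close to $\bar\theta_0-\pi-2\pi/N$ and to $\bar\theta_0+\pi$, where $\bar\theta_0$ is the initial mean. By Theorem~\ref{thm:global}, $\cI$ is an interval for almost every $\theta_0$.
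\end{IEEEproof}

\begin{remark}
Each $\tilde\theta_G$ is less than $\pi$ away from $\theta_{10}$. The inclusion \eqref{incl} is therefore strict in the setting of Corollary~\ref{cor:circle}, so Theorem~\ref{thm:exact}(c) needs some restriction on the initial headings. The condition $N\ge4$ is also needed for the connectedness in Theorem~\ref{thm:global}. For $N=3$, Theorem~\ref{thm:sync}(b) reaches both cyclic orders, and these lie in different components of $\cB$.
\end{remark}

\section{Conclusions}
We have carried the reachability analysis of heterogeneous gain balancing beyond three agents. For $N\ge4$ and almost all initial headings, positive gains act on all $N-2$ degrees of freedom of the final formation, and the reference directions form an interval with an explicit inner bound. Under \eqref{H}, that bound is exact and the reachable formations obey a sign rule. Near synchrony, the gains can select any prescribed shape with distinct headings, and the cross-ratio relation gives an asymptotic answer to the question on angular separations raised in \cite{JG}.

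The exact reachable set for arbitrary initial headings remains open. Since $\gamma\le\sin(\pi/N)$, the region \eqref{H} shrinks as $N$ grows, and our proof gives no explicit value for $\varepsilon_0$ in Theorem~\ref{thm:sync}. Enlarging the first region and quantifying the second are natural next steps.

\end{document}
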